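# A SHORT PROOF OF FINITE TERMINATION FOR EXTENDED CONIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Lukšan showed that four families of conjugate direction methods minimize an extended conic function in finitely many steps, using only its values and gradients. We give a short, self-contained proof, which rests on one affine map and one induction common to perfect and imperfect line searches. The arithmetic is exact, and the direction of the linear part must be known or identified by Lukšan's test. The last line search runs over a whole line. Nonnegative update parameters need no regularity assumption; negative ones are covered as long as the iteration does not break down.

## 1. INTRODUCTION

An *extended conic function* has the form

$$F(x)=\varphi(\tilde F(x),l(x)),\qquad x\in R_n, \tag{1.1}$$

where $\tilde F$ is quadratic with positive definite Hessian $\tilde G$, $l$ is linear with gradient $c$, and $\varphi$ is twice continuously differentiable. Put $\sigma=\partial\varphi/\partial\tilde F$ and $\tau=\partial\varphi/\partial l$. We assume that $\sigma>0$ on an open set $X$, over which $F$ is to be minimized. As in [14], all points that the algorithms call for are assumed to lie in $X$, which is automatic if $X=R_n$. All computations are exact.

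The class (1.1) contains the conic functions of Davidon [4] and, for $c=0$, the extended quadratic functions studied in [18], [16] and [7]. Lukšan [14] minimizes $F$ without knowing $\varphi$, by two cycles of conjugate direction steps and a final line search. A cycle may use conjugate gradients [10] or Broyden's class [3] with perfect line searches. It may also use imperfect conjugate gradients [6], [17] or Lenard's projection methods [13]. The proof in [14] treats the perfect and imperfect cases separately, the first by a lemma quoted from [15] and the second by an explicit inverse of the Hessian on a hyperplane. For the conjugacy of the four kinds of directions it refers to earlier papers.

The proof below quotes no result. The map $r=Pg/\sigma$, where $g$ is the gradient of $F$ and $P$ projects along $c$, is affine. For $c\ne0$ its zeros form a line containing every critical point, and its values on a straight line give the formulae for $c$ and $\sigma$. One invariant then handles all four methods: the value of $r$ at a corrected iterate lies in a subspace that loses a dimension at every step. The same induction proves conjugacy and, for nonnegative update parameters, removes the regularity assumption made in [14] for the imperfect methods.

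The algorithms and the reduction to hyperplanes are Lukšan's, and the ingredients of the induction are classical. The corrected iterate is Dixon's [5], [6]; see also [1]. The orthogonality argument for conjugate gradients goes back to [10], and the hereditary relation and the use of the Schwarz inequality to [8] and [3]. The parameter $\varrho$ below is Huang's [11]. For quadratic functions and perfect line searches, a general termination criterion is given in [12], Broyden's class with negative parameters is analysed in [2], and shrinking subspaces are used for another method in [19]. Our contribution is the organization of these ideas into one short argument for the whole result.

Section 2 studies the map $r$ and states the outer algorithm. Section 3 contains the four methods and the induction. Section 4 gives the theorem and compares its formulation with that of [14].

## 2. THE PROJECTED GRADIENT OF AN EXTENDED CONIC FUNCTION

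Let $V=c^\perp$ and $m=\dim V$, and let $P$ be the orthogonal projection onto $V$. We write $\mathscr L(\cdot)$ for the linear span and $\tilde g$ for the gradient of $\tilde F$. Since $g=\sigma\tilde g+\tau c$, we have

$$r(x):=P\tilde g(x)=\frac{Pg(x)}{\sigma(x)},\qquad r(x+s)=r(x)+As,\qquad A:=P\tilde G. \tag{2.1}$$

The restriction of $A$ to $V$ is symmetric and positive definite. Let $L$ be the zero set of $r$.

**Lemma 2.1.** The set $L$ is a line if $c\ne0$ and a point if $c=0$. It contains every critical point of $F$. A local minimizer of $F$ on $L\cap X$ is a local minimizer of $F$.

**Proof.** Since $A$ maps $R_n$ onto $V$, the set $L$ is affine of dimension $n-m$. If $g=0$, then $r=0$.

Let $x^*$ be a local minimizer on $L\cap X$ and let $x$ be close to $x^*$. Solve $Ae=r(x)$ with $e\in V$. Then $e$ is small and $z=x-e\in L$. The derivative of $F(z+te)$ is $\sigma t\,e^TAe\ge0$ for $0\le t\le1$, so $F(x)\ge F(z)\ge F(x^*)$. □

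Let $x$, $x'$, $x''$ be distinct collinear points, so that $x=tx'+(1-t)x''$ with $t\ne0,1$. Because $r$ is affine,

$$Pg=t\,\frac{\sigma}{\sigma'}\,Pg'+(1-t)\,\frac{\sigma}{\sigma''}\,Pg''. \tag{2.2}$$

**Lemma 2.2.**

(i) If $Pg'$ and $Pg''$ are linearly independent, then (2.2) determines $\sigma/\sigma'$ and $\sigma/\sigma''$.

(ii) If they are dependent and $s=x''-x'\in V$, then the line through the three points meets $L$, at its only point with $s^Tr=0$.

(iii) If $g,g',g''$ are independent, then so are $Pg',Pg''$, and $0\ne c\in\mathscr L(g,g',g'')$.

**Proof.** (i) The two coefficients in (2.2) are the coordinates of $Pg$ in the basis $Pg',Pg''$.

(ii) The vectors $r(x')$ and $r(x'')$ are dependent, and they differ by $As\ne0$. Hence the line joining them, which is the image of our line under $r$, contains $0$. Moreover, $s^Tr$ increases strictly along $s$.

(iii) By (2.2), $P$ maps the three-dimensional space $\mathscr L(g,g',g'')$ onto $\mathscr L(Pg',Pg'')$, while the kernel of $P$ is $\mathscr L(c)$. □

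The test of [14] for finding $c$ uses a triangle with vertices $q_1,q_2,q_3$ and one more point on the line of each side. Each side thus carries three gradients. Let $C$ be the intersection of the spans of these three triples. The test *succeeds* if each triple is independent and $\dim C=1$.

**Lemma 2.3.** If each triple is independent, then $0\neq c\in C$. In that case $C=\mathscr L(c)$ if and only if $r(q_1),r(q_2),r(q_3)$ are independent.

**Proof.** By Lemma 2.2 (iii), the span belonging to the side $q_jq_k$ is the preimage under $P$ of the plane $\mathscr L(r(q_j),r(q_k))$. The three planes meet only in $0$ if the three vectors are independent, and they coincide otherwise. □

**Algorithm 2.1.** (Outer algorithm.)

*Step 1:* Unless the direction of $c$ is given, apply the test. If it succeeds, take for $c$ a vector spanning $C$; otherwise take $c=0$.

*Step 2:* Run a cycle (Algorithm 3.1) from the initial point and call the result $z_1$. If $c=0$, return $z_1$.

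*Step 3:* Move from $z_1$ by a nonzero multiple of $c$, run a second cycle, and call the result $z_2$.

*Step 4:* Return a minimizer of $F$ among the points of $X$ on the line through $z_1$ and $z_2$.

## 3. PERFECT AND IMPERFECT CONJUGATE DIRECTION METHODS

A cycle generates points $x_{i+1}=x_i+d_i$ with $d_i=\alpha_is_i$. A subscript $i$ on $g$, $\sigma$ or $r$ denotes the value at $x_i$. Rescaling $\tilde F$ and adjusting $\varphi$ changes neither $F$ nor $L$, so in each cycle we may take $\sigma_1=1$. Put

$$y_i=r_{i+1}-r_i,\qquad u_1=0,\qquad u_{i+1}=u_i-\frac{d_i^Tr_{i+1}}{d_i^Ty_i}\,d_i. \tag{3.1}$$

The *conjugate gradient methods* use

$$s_1=-h_1,\qquad s_{i+1}=-h_{i+1}+\frac{y_i^Th_{i+1}}{y_i^Td_i}\,d_i, \tag{3.2}$$

where either $h_i=Pg_i$ for all $i$, or

$$h_1=Pg_1,\qquad h_{i+1}=y_i-\frac{d_i^Ty_i}{d_i^Th_i}\,h_i. \tag{3.3}$$

The *matrix methods* use $s_i=-H_ir_i$, where $H_1=P$ and

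$$H_{i+1}=H_i-\frac{H_iy_i(H_iy_i)^T}{a_i}+\varrho\,\frac{d_id_i^T}{d_i^Ty_i}+\frac{\vartheta_i}{a_i}\,w_iw_i^T, \tag{3.4}$$

$$a_i=y_i^TH_iy_i,\qquad w_i=\frac{a_i}{d_i^Ty_i}\,d_i-H_iy_i .$$

Here the $\vartheta_i$ are free real parameters. The four methods are the following.

| Method | Directions | Steplength | In [14] |
|---|---|---|---|
| conjugate gradient | (3.2), $h_i=Pg_i$ | perfect | Algorithm 3.1 |
| variable metric | (3.4), $\varrho=1$ | perfect | Algorithm 3.2 |
| imperfect conjugate gradient | (3.2), (3.3) | any $\alpha_i\ne0$ | Algorithm 4.1 |
| projection | (3.4), $\varrho=0$ | any $\alpha_i\ne0$ | Algorithm 4.2 |

A step is *perfect* if $s_i^Tg_{i+1}=0$, so $u_i=0$ throughout the first two methods. The formulae show that each $H_i$ is symmetric with range in $V$ and that $s_i\in V$. In particular, $y_i=Ad_i$.

**Algorithm 3.1.** (One cycle, starting with $i=1$.)

*Step 1:* If $Pg_i=0$, return $x_i$. If $i=m+1$, return $x_i+u_i$.

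*Step 2:* Compute $s_i$. If $s_i=0$, return $x_i+u_i$. Otherwise take the step to $x_{i+1}$.

*Step 3:* Compute $\sigma_{i+1}$ by Lemma 2.2 (i), with $x=x_i$, $x''=x_{i+1}$ and any third point $x'$ of the search line. If $Pg'$ and $Pg''$ are dependent, return the point of that line where $s_i^Tg=0$. When $i>1$ and $d_{i-1}^Tg_i\ne0$, this step may be replaced by

$$\sigma_{i+1}=\sigma_i\,\frac{d_{i-1}^Tg_{i+1}}{d_{i-1}^Tg_i}. \tag{3.5}$$

*Step 4:* Compute $y_i$ and $u_{i+1}$, increase $i$ by one, and go to Step 1.

For the analysis only, define

$$p_i=r(x_i+u_i)=r_i+Au_i,\qquad N_i=\{v\in V:\ v^Td_j=0\ \text{ for all } j<i\}.$$

**Lemma 3.1.** Consider any of the four methods, with all $\vartheta_i\ge0$ in the matrix case. Then the cycle is well defined, and the points and directions it computes satisfy

(a) $p_i\in N_i$;

(b) $As_i\in N_i$, that is, $s_i^Ty_j=0$ for $j<i$;

(c) $s_i^Tp_i\ne0$, unless $s_i=p_i=0$.

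**Proof.** For $i=1$ we have $s_1=-p_1$. Suppose that the claims hold up to $i$ and that $s_i\ne0$. Since $u_i\in\mathscr L(d_1,\dots,d_{i-1})$, (b) and (c) give $s_i^Tr_i=s_i^Tp_i\ne0$. Hence a perfect step also has $\alpha_i\ne0$, and

$$y_i\in N_i,\qquad d_i^Ty_i>0. \tag{3.6}$$

For $i>1$ this includes $d_{i-1}^Tr_{i+1}=d_{i-1}^Tr_i$, which is (3.5). So either form of Step 3 yields the true $\sigma_{i+1}$. Substituting $r_{i+1}=r_i+y_i$ in (3.1) gives

$$p_{i+1}=p_i-t_iy_i,\qquad t_i=\frac{d_i^Tp_i}{d_i^Ty_i}\ne0. \tag{3.7}$$

This vector lies in $N_i$ and is orthogonal to $d_i$, which proves (a) for $i+1$. It remains to check (b) and (c).

*Conjugate gradient methods.* For $j\le i+1$, the vector $h_j$ equals $p_j$ times a nonzero scalar. With perfect steps, $h_j=\sigma_jp_j$. For (3.3), we have $h_1=p_1$ and, inductively, $h_{j+1}=y_j-p_j/t_j=-p_{j+1}/t_j$.

By (3.2), the vectors $p_1,\dots,p_i$ therefore lie in $\mathscr L(d_1,\dots,d_i)$, and by (3.7) so do $y_1,\dots,y_{i-1}$. These $y_j$ are thus orthogonal to $h_{i+1}\in N_{i+1}$. They are orthogonal to $d_i$ by (b), and hence to $s_{i+1}$. The coefficient in (3.2) makes $y_i^Ts_{i+1}=0$ as well, so (b) holds. Finally, $s_{i+1}^Tp_{i+1}=-h_{i+1}^Tp_{i+1}$, and $s_{i+1}=0$ if $h_{i+1}=0$. This gives (c).

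*Matrix methods.* We add two claims to the induction, both true for $H_1=P$:

(d) $H_iy_j=\varrho d_j$ for $j<i$;

(e) $H_i$ is positive definite on $N_i$.

By (3.6) and (e), $a_i>0$. Since $w_i^Ty_i=0$, (3.4) gives $H_{i+1}y_i=\varrho d_i$. For $j<i$ we have $y_j^Td_i=0$ and $y_j^TH_iy_i=\varrho d_j^Ty_i=0$, so $H_{i+1}y_j=H_iy_j$. This proves (d).

A nonzero $v\in N_{i+1}$ is orthogonal to $d_i$, while $y_i$ is not. Thus $v$ and $y_i$ are independent vectors of $N_i$, and the strict Schwarz inequality proves (e):

$$v^TH_{i+1}v\ \ge\ v^TH_iv-\frac{(v^TH_iy_i)^2}{y_i^TH_iy_i}\ >\ 0 .$$

By (d), $H_{i+1}Au_{i+1}=\varrho u_{i+1}$. This is zero, because either $\varrho=0$ or all steps are perfect. Consequently $s_{i+1}=-H_{i+1}p_{i+1}$. Now (c) follows from (a) and (e), and (b) from $y_j^Ts_{i+1}=-\varrho\,d_j^Tp_{i+1}=0$ for $j\le i$. □

Call a cycle *regular* if it meets no zero value of $a_i$, $s_i$ or $\alpha_i$. The sign of $\vartheta_i$ was used only for (e). In the matrix case, (e) and (c) were needed in proving (a), (b) and (d) only to ensure $a_i\neq0$ and $\alpha_i\neq0$. Hence (a), (b) and (3.6) also hold in every regular cycle with arbitrary real $\vartheta_i$.

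## 4. FINITE TERMINATION

**Theorem 4.1.** Let $F$ be an extended conic function as in Section 1. Run Algorithm 2.1 with any of the four methods, and assume that

(A) $c=0$, or the direction of $c$ is given, or the test in Step 1 succeeds;

(B) for a matrix method, all $\vartheta_i\ge0$ or the cycles are regular.

Then each cycle reaches $L$ in at most $m$ steps for a perfect method and at most $m+1$ steps for an imperfect one. If $c\ne0$, the line searched in Step 4 is $L$. If $F$ has a minimizer, the algorithm returns one after at most two cycles, using only values and gradients of $F$.

After Step 1, the total number of steps is at most $2n$ for a perfect method and $2n+2$ for an imperfect one. For $c=0$ these bounds are $n$ and $n+1$.

**Proof.** By (A) and Lemma 2.3, Step 1 yields the true $c$ up to a nonzero factor, and hence the true $P$.

A cycle that stops with $Pg_i=0$ returns a point of $L$. So does a cycle that stops in its Step 3, by Lemma 2.2 (ii). Otherwise it returns $x_i+u_i$, and we must show that $p_i=0$. If it stops with $s_i=0$, it is not regular, so all of Lemma 3.1 applies and (c) gives $p_i=0$. If it stops with $i=m+1$, then (3.6) shows that $y_j\in N_j\setminus N_{j+1}$ for $j\le m$. Thus $N_{m+1}=\{0\}$, and (a) gives $p_{m+1}=0$. The move by $u_i$ is an extra step only in the imperfect methods.

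By Lemma 2.1, $L$ contains every minimizer of $F$. If $c=0$, then $L=\{z_1\}$. If $c\ne0$, then $l$ is constant during each cycle and is changed by the move between the cycles. So $z_1$ and $z_2$ are distinct points of the line $L$, and Step 4 minimizes $F$ over $L\cap X$. The totals count two cycles with $m=n-1$, the move between them, and the final search. □

**Comments.**

1) In [14], $y_i$ is defined without the projection $P$. This adds a multiple of $c$, which has no effect in any of the formulae. The move between the cycles is made there along $-g(z_1)$, which is a multiple of $c$ because $z_1\in L$.

2) The cycles in [14] are abandoned when $g,g',g''$ are dependent, whereas we test $Pg',Pg''$. By Lemma 2.2 (iii), our cycle continues in the same way whenever the original one does. It also covers cases such as $F=\tilde F+l^2$, where three gradients on a line are always dependent.

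3) The outer algorithm of [14] stops at any critical point, and its last search covers only the downhill half-line from $z_2$. The theorem shows that this half-line lies in $L$. The search therefore finds a minimizer of $F$ if the half-line contains one, and by Lemma 2.1 any point it returns is at least a local minimizer. A global conclusion needs the whole line, since $F=\tilde F+\psi(l)$ can restrict to any twice continuously differentiable function on $L$.

4) Assumption (A) is also needed in [14]. The test requires $n\ge4$, and the extended quadratic model is used there whenever it fails. Some condition like (B) is unavoidable. In the variable metric method with $r_2\ne0$, the number $r_2^TH_2r_2$ is a nonconstant affine function of $\vartheta_1$. For one negative $\vartheta_1$ it vanishes, and the second step is then zero.
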